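# The Optimal Regret of Deterministic Truthful Budget Feasible Bandit Mechanisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A requester with budget $B$ buys tasks from $K$ workers who have private costs and unknown qualities, and each task occupies its worker for $\tau$ time steps. Biswas, Jain, Mandal and Narahari (AAMAS 2015) gave a deterministic truthful mechanism with regret $\tilde O(K^{1/3}B^{2/3})$ and stated a matching lower bound. We show that this lower bound is false and determine the correct rates. When workers are always available, the minimax regret is $\tilde\Theta(B^{2/3}+K^{3/7}B^{4/7})$ if truthfulness is required at each step, and $\tilde\Theta(B^{2/3}+\sqrt{KB})$ if it is required for total utility. Both upper bounds extend to every deadline, with a factor $\tau^{1/3}$ on the first term. Against the benchmark of the market without its best worker, a deterministic truthful mechanism has regret $\tilde O(\sqrt{KB})$, which is optimal even with public costs. We also determine the optimal revenue regret of pay-per-click auctions with fixed values.

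**Keywords:** Multi-Armed Bandits; Mechanism Design; Budget Feasibility; Crowdsourcing; Minimax Regret

## 1. INTRODUCTION

A requester on a crowdsourcing platform must learn which workers are reliable while inducing them to reveal their costs. One budget pays for both. The standard deterministic solution gives every worker the same number of test tasks at the maximum price, and then auctions the remaining work.

Biswas et al. [7] analysed this design for tasks with deadlines. They concluded that truthfulness forces all exploration to ignore the bids, so that regret $\Omega(K^{1/3}B^{2/3})$ is unavoidable.

We show that almost all exploration can be bought at competitive prices. The benchmark of [7] pays the winners the price per success of the best loser. A loser who needs many tests is nearly as efficient as the best loser, so testing that worker near cost loses very little. Only the best $\tau+1$ workers may have to be overpaid substantially.

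The difficulty is that a truthful payment depends on what would have happened under other bids. That may involve tests which were never run.

### 1.1 Our Contributions

Our mechanisms are deterministic. They are truthful, individually rational and budget feasible for every realization of the outcomes.

- **Truthfulness at each step.** Under the definition of [7], we obtain regret $\tilde O(\tau^{1/3}B^{2/3}+K^{3/7}B^{4/7})$ (Theorem 4). This refutes Theorem 6 of [7]. For example, for fixed $\tau$ and $K=B^{2/9}$ our regret is $\tilde O(B^{2/3})$, while that theorem asserts $\Omega(B^{20/27})$.
- **Truthfulness for total utility.** For workers who also account for the effect of their bids on the remaining budget, we obtain $\tilde O(\tau^{1/3}B^{2/3}+\sqrt{KB})$ (Theorem 5). The first term disappears if the best worker is removed from the benchmark.
- **Matching lower bounds.** Without blocking, which is the case treated by the lower bound of [7], both rates are optimal up to logarithmic factors (Theorems 8 and 9). The proofs assume neither separation of exploration, nor scale invariance, nor independence of irrelevant alternatives. The term $\sqrt{KB}$ is necessary for every deadline with $K\ge20(\tau+2)$ (Theorem 7).
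- **Pay-per-click auctions.** With fixed values and $T$ rounds, the optimal revenue regret is $\tilde\Theta(T^{2/3}+K^{3/7}T^{4/7})$ (Theorem 12).

## 2. RELATED WORK

Budgeted bandits without incentives are studied in [5, 19], and truthful learning for procurement in [6, 7, 13]. The closest work is [7], whose model and benchmark we use. Its Theorem 5, which says that influential rounds are bid independent, is argued for $K=2$ and then applied to all $K$. Our first mechanism has influential rounds that depend on the bids whenever $K\ge\tau+2$.

For pay-per-click auctions, Devanur and Kakade [9] proved revenue regret bounds of $\Omega(T^{2/3})$ and $\tilde O(K^{1/3}T^{2/3})$. Their upper bound also allows values to change over time, which ours does not. Gatti et al. [12] treat several slots.

Babaioff, Sharma and Slivkins [4] characterized truthful allocation rules as pointwise monotone and *weakly separated*. They proved a welfare lower bound of $\Omega(K^{1/3}T^{2/3})$ for exploration-separated rules. Our first mechanism exploits the room between these two kinds of separation. Smaller regret was previously obtained through randomization [3], myopic bidders or gap assumptions [11], or a coarser notion of regret [17].

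We borrow several ideas. Successive elimination is from [10]. Reserved rounds and nested confidence intervals appear in the NewCB rule of [3]. Quantity discounts are a classical screening device [15]; we use them to make unobserved data irrelevant to payments. Comparing with a market that has one bidder fewer follows Bulow and Klemperer [8]. The exponent $4/7$ also arises for bandits with three batches [18], although our lower bound places no limit on adaptivity.

## 3. THE MODEL

Let $N=\{1,\dots,K\}$ and $1\le\tau<K\le B$. Worker $i$ has quality $q_i\in[0,1]$ and cost $c_i\in[\kappa,1]$, and submits one bid $\hat c_i\in[\kappa,1]$. Here $\kappa\in(0,1)$ is fixed, and all implicit constants depend only on $\kappa$. A *success realization* $s=(s_{i,t})$ has independent Bernoulli$(q_i)$ entries.

At every step $t$ until it stops, the mechanism gives one task to an available worker $I_t$. The outcome $s_{I_t,t}$ is revealed, and the worker becomes available again, at step $t+\tau$. Thus $\tau=1$ is the case without blocking, called $\tau=0$ in [7].

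| Symbol | Description |
|---|---|
| $x_i,\ P_i$ | Number of tasks and total payment of worker $i$ |
| $e_i=q_i/c_i$ | Efficiency of worker $i$ |
| $e_{(r)}$ | The $r$-th largest efficiency, with $e_{(K+1)}=0$ |
| $\Lambda$ | $\ln(KB)$ |
| $\operatorname{cap}(b,\nu)$ | $b/\max(b,\nu)$ for $b>0$; the largest $z\le1$ with $b/z\ge\nu$ |

Table 1: Notation

Mechanisms are deterministic and measurable, and use only bids and observed outcomes. For all bids and all $s$ we require *budget feasibility*, $\sum_iP_i\le B$, and *individual rationality*, $P_i\ge\hat c_ix_i$.

**Definition 1 (Stepwise Truthful).** Consider a mechanism that fixes a payment $P^t\in[\hat c_{I_t},1]$ at each step $t$ and does not stop while one unit of budget remains. It is *stepwise truthful* if, for every $s$ and all bids of the others, bidding $c_i$ gives worker $i$ at least as much utility as bidding $\hat c_i$ at every step reached under both bids.

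This is the notion used in [7, Definitions 1 and 5]. The next one is the usual dominant strategy requirement.

**Definition 2 (Globally Truthful).** A mechanism, which may settle payments at the end, is *globally truthful* if bidding $c_i$ maximizes $P_i-c_ix_i$ for every $s$ and all bids of the others.

## 4. BUDGETED MAB MECHANISMS WITH PRICED EXPLORATION

### 4.1 The Benchmark

Put $\lambda^*=e_{(\tau+1)}$. As in [7], the expected regret under truthful bids is

$$\mathrm{Reg}=B\lambda^*-\mathbb E\sum_iq_ix_i=\lambda^*\,\mathbb E\Big[B-\sum_iP_i\Big]+\sum_i\mathbb E[\lambda^*P_i-q_ix_i].\tag{1}$$

We call $\lambda^*p-q_i$ the *loss* of a task bought from $i$ at price $p$. Regret is the total loss plus $\lambda^*$ times the unspent budget.

### 4.2 Proposed Mechanisms

Both mechanisms begin with learning stages $0,\dots,L$. The parameters are sample sizes $n_0\le\dots\le n_L$ and a window $w\ge2$. Either $L=1$, or $n_{\ell+1}=4n_\ell$ for all $\ell$. Put $h_\ell=2\sqrt{\Lambda/n_\ell}$ and $\varepsilon_\ell=h_\ell/\kappa$.

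**Calendar.** Cut the beginning of the periodic sequence $1,\dots,K,1,\dots$ into $g=\lceil K/\tau\rceil$ *groups* of $\tau$ consecutive terms. Each worker lies in one or two groups.

Stage $\ell$ has one block for each group, consisting of $n_\ell+2$ *sweeps* of $\tau$ steps. The $r$-th step of each sweep is *reserved* for the $r$-th member of the group. After the last block, the stage closes by continuing the periodic sequence until it ends with worker $K$.

The first and last sweeps of each block, the closing steps, and all of stage 0 are *fixed steps*. These go to their designated workers at price 1, whatever the bids. Stage $\ell$ has at most $7Kn_\ell$ steps, and for $\ell\ge1$ at most $5K$ of them are fixed. The calendar does not depend on the bids.

**Scores.** Let $\bar q_j^\ell$ be the average of $s_{j,t}$ over the $n_\ell$ middle steps reserved for $j$ in its first block of stage $\ell$. It is defined from $s$ *whether or not $j$ receives these steps*.

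Start with $J_j^{-1}=[0,\infty)$. Let $J_j^\ell\subseteq J_j^{\ell-1}$ be the interval of length $h_\ell$ whose centre is closest to $\bar q_j^\ell$, and let $b_j^\ell>0$ be its right endpoint. The *level $\ell$ score* of $j$ is $\sigma_j^\ell=b_j^\ell/\hat c_j$.

Rank the workers by this score, breaking ties by index. Let $W_\ell$ be the best $\tau$ workers, $U_\ell$ the best $\tau+1$, and $\lambda_\ell$ the $(\tau+1)$-th score. Define prices and shortlists by

$$p_i^\ell=\operatorname{cap}(b_i^\ell,\lambda_\ell),\qquad S_0=N,\qquad S_{\ell+1}=\{j:\sigma_j^\ell\ge\lambda_\ell-w\varepsilon_\ell\}.$$

**Middle sweeps of stage $\ell+1$.** A group member in $S_{\ell+1}$ takes its reserved step, which we call a *trial*. Suppose $f$ members are outside $S_{\ell+1}$. Their positions go, in order, to the $f$ lowest-indexed workers of $W_\ell$ outside the group. These *substitutes* are paid $p_i^\ell$. There are enough of them, because $W_\ell\subseteq S_{\ell+1}$ implies that the group contains at most $\tau-f$ workers of $W_\ell$.

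A *pass* over a set gives one task to each of its members, in index order. Let $C_0$ be a large constant. If $B<4C_0K\Lambda$, both mechanisms simply use round robin at price 1. This is truthful in both senses, and its regret, at most $B/\kappa$, meets the rates claimed below. Assume from now on that $B\ge4C_0K\Lambda$.

> **ALGORITHM 1: Stepwise truthful mechanism**
>
> Set $L=1$, $w=2$, $n_1=\lceil\min\{(B/\tau)^{2/3}\Lambda^{1/3},(B/K)^{6/7}\Lambda^{1/7}\}\rceil$ and $n_0=\lceil n_1^{2/3}\Lambda^{1/3}\rceil$.
>
> 1. Run stages 0 and 1. Pay $\theta_j=\operatorname{cap}(b_j^0,\rho_j-2\varepsilon_0)$ for each trial of $j$. Here $\rho_j$ is the $(\tau+1)$-th largest level 0 score among the other workers, or 0 if $K=\tau+1$.
> 2. While one unit of budget remains, cycle through $W_1$ in index order at prices $p_i^1$.

Since $n_1\ge\Lambda$, we have $n_0\le n_1$.

The second mechanism uses $n_\ell=4^\ell$, with $n=n_L$ satisfying $4\le n\le B/(C_0K\Lambda)$. Put $w=2+L/\kappa$ and $m=\lceil22n/\kappa\rceil$. Write $W,U,\lambda,b_j,p_j$ for the level $L$ quantities. We have $L\le\Lambda$ and

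$$\sum_{\ell<L}2n_{\ell+1}\le3n,\qquad\sum_{\ell<L}2n_{\ell+1}\varepsilon_\ell\le4n\varepsilon_{L-1}.\tag{2}$$

**Menus.** Fix a worker $j$. Obtain $O_j$ from $N\setminus\{j\}$ by removing its best $\tau$ workers at level $L$. Let $\nu_\ell$ be the largest level $\ell$ score in $O_j$, or 0 if $O_j$ is empty, and put $\nu=\nu_L$. The menu of $j$ has two kinds of options:

- any set of *lots* $\ell\in\{0,\dots,L-1\}$, where lot $\ell$ is $2n_{\ell+1}$ tasks at unit price $\theta_\ell=\operatorname{cap}(b_j^\ell,\nu-w\varepsilon_\ell)$;
- one *bulk order* $\ell\in\{0,\dots,L-1\}$, which is $(L-\ell)m$ tasks at unit price $\gamma_\ell=\operatorname{cap}(b_j,\nu_\ell)$.

The *choice of $j$ at cost $z$* is an option of maximum utility for that cost. Ties go first to the set of all lots with $\theta_\ell\ge z$, and then to the bulk order of smallest index. Let $a_j(z)\le Lm$ be the number of tasks in this choice and $\varphi_j(z)\ge0$ its utility.

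The menu does not depend on $\hat c_j$. It may contain prices that the requester cannot compute. The bulk orders ensure that such options are never chosen (Lemma 2).

> **ALGORITHM 2: Globally truthful mechanism**
>
> 1. Run stages $0,\dots,L$. Pay the substitutes of stage $\ell+1$ from a purse $B_\ell=g\tau n_{\ell+1}$. Let $r_j$ be the number of trials performed by $j$.
> 2. For $\ell=0,\dots,L-1$: make as many passes over $W_\ell$ at prices $p_i^\ell$ as the rest of $B_\ell$ allows, and then one fixed pass over $N$ at price 1.
> 3. Assign *contracts*, which include and pay for the trials already performed. Worker $j\notin W$ gets its choice at cost $\hat c_j$. Worker $i\in W$ gets $r_i+X$ tasks for the payment $(r_i+X)p_i+\varphi_i(p_i)$. Here $X$ is the largest integer for which the contracts, fixed steps and full purses cost at most $B$.
> 4. Make $X$ passes, each over $W$ and the other workers whose contracts are unfinished.

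### 4.3 Properties of the Proposed Mechanisms

Everything in this subsection holds for every $s$. The intervals are nested, so for $k\ge\ell$,

$$b_j^\ell-\varepsilon_\ell\le b_j^k\le b_j^\ell,\qquad\sigma_j^\ell-\varepsilon_\ell\le\sigma_j^k\le\sigma_j^\ell.\tag{3}$$

The same inequalities therefore hold for $\lambda_\ell$ and $\nu_\ell$. In particular,

$$j\notin S_{\ell+1}\ \Longrightarrow\ \sigma_j^{\ell+1}<\lambda_\ell-w\varepsilon_\ell\le\lambda_k-(w-1)\varepsilon_\ell\quad\text{for all }k\ge\ell.\tag{4}$$

**Lemma 1.** *The shortlists are nested, and $U_\ell\subseteq S_\ell$. After stage $\ell$ the requester knows the level $\ell$ scores in $S_\ell$, and hence $W_\ell,U_\ell,\lambda_\ell$ and $S_{\ell+1}$. The stages respect availability. So does any continuation by passes over sets of size at least $\tau$ in which, of any two consecutive sets, one contains the other.*

*Proof.* Taking $k=\ell+1$ in (4) gives $U_{\ell+1}\subseteq S_{\ell+1}$. For $L>1$ it also gives $S_{\ell+2}\subseteq S_{\ell+1}$, since $(w-1)\varepsilon_\ell\ge w\varepsilon_{\ell+1}$.

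Thus a worker in $S_\ell$ has taken all its reserved steps through stage $\ell$. The outcomes of middle sweeps are revealed by the end of their block. The claim about the requester's knowledge follows by induction.

Within a block each worker keeps one position. Substitutes are outside the group, so they rest during its first and last sweeps. Across block and stage boundaries the schedule follows the periodic sequence, whose period exceeds $\tau$. The last $\tau$ steps of a stage agree with those of a pass over $N$. Finally, a worker's tasks in consecutive passes over $A$ and $A'$ are at least $|A\cap A'|\ge\tau$ steps apart. ■

**Lemma 2.** *All contracts in Algorithm 2 are determined by the observed outcomes.*

*Proof.* First let $j\notin U$. Then $\nu=\lambda\ge b_j/\hat c_j$, so every $\gamma_\ell\le\hat c_j$, and $j$ chooses its lots. If $j\in S_\ell$, then $\theta_\ell$ is known. Otherwise (4) gives $\sigma_j^\ell<\lambda-w\varepsilon_\ell$, and lot $\ell$ is rejected.

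Now let $j\in U$. All the $b_j^\ell$ are known, and $O_j=N\setminus U$. We need the choice at $z=p_j$ if $j\in W$, and at $z=\hat c_j$ otherwise. In both cases $z\ge\kappa$ and $b_j/z\ge\lambda$.

Let $\ell$ be the first level below $L$ with $\nu_\ell<\lambda-(w-2)\varepsilon_\ell$, and let $\ell=L$ if there is none. For $k<\ell$, (3) gives $\nu_{k+1}\ge\lambda_k-w\varepsilon_k$. By (4), workers outside $S_{k+1}$ do not affect $\nu_{k+1}$. The requester can therefore compute $\nu_0,\dots,\nu_\ell$ in turn.

If $\ell=L$, the whole menu is known. The same holds if $\gamma_\ell=1$, because then all lot prices and all later bulk prices equal 1.

In the remaining case $\gamma_\ell=b_j/\nu_\ell$. Put $\xi=\varepsilon_\ell/\nu_\ell$ and

$$d=\gamma_\ell-z=\frac{z\,(b_j/z-\nu_\ell)}{\nu_\ell}>\kappa(w-2)\xi=L\xi.$$

Bulk order $\ell$ has utility $(L-\ell)md$. For $k>\ell$ we have $\nu_\ell\gamma_k\le b_j+\varepsilon_\ell$, so $\gamma_k\le\gamma_\ell+\xi$. The utility of bulk order $k$ is thus at most

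$$(L-k)m(d+\xi)<(L-k+1)md\le(L-\ell)md.$$

For any lot $k$, (3) gives $\nu_\ell\theta_k\le b_j+(w+1)\varepsilon_k+\varepsilon_\ell$. By (2), every set of lots has utility at most

$$3n(d+\xi)+4(w+1)n\xi\le3nd+\frac{19Ln\xi}{\kappa}<md.$$

So the choice is the best of the bulk orders $0,\dots,\ell$, all of which are known. ■

**Theorem 3.** *Both algorithms respect availability, are budget feasible and individually rational, and satisfy $P_i\le x_i$. Algorithm 1 is stepwise truthful, and Algorithm 2 is globally truthful.*

*Proof.* We use the following invariance. As long as $i$ remains in $W_\ell$, its bid affects none of $W_\ell,U_\ell,\lambda_\ell,S_{\ell+1}$ and the prices $p^\ell$. It remains there for bids below $p_i^\ell$ and leaves for bids above $p_i^\ell$.

*Algorithm 1.* The stages cost at most $14Kn_1\le B$ for large $C_0$. Availability follows from Lemma 1.

We have $j\in S_1$ exactly when $\hat c_j\le\theta_j$. Indeed, $\rho_j=\lambda_0$ if $j\notin U_0$, and both conditions hold if $j\in U_0$. Together with the invariance, this shows that every step a worker can win has a price independent of its bid. The worker wins the step below that price and loses it above. This gives individual rationality and stepwise truthfulness.

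The remaining budget enters only through the stopping test. Hence Definition 1 of [7], which holds the remaining budget fixed, is also satisfied as written.

*Algorithm 2: feasibility.* With $X=Lm$, a winner's contract is its choice at cost $p_i$ together with further tasks at price $p_i$. The same is true for larger $X$. All unit prices are at most 1, so the total cost at $X=Lm$ is $O(KLn)\le B$. Hence $X\ge Lm$.

If $j\in S_{\ell+1}$, then $\sigma_j^\ell\ge\nu-w\varepsilon_\ell$ because $\nu\le\lambda\le\lambda_\ell$, and so $\hat c_j\le\theta_\ell$. Thus the lots of a non-winner cover all its trials. So does any bulk order, since $m\ge3n$. Step 4 therefore completes every contract exactly, and Lemma 1 gives availability. The payment constraints hold by construction.

*Algorithm 2: truthfulness.* A worker's utility is the sum of its utilities from fixed steps, purses and its contract. The first is constant. By the invariance, each purse offers a fixed number of tasks at the critical price $p_i^\ell$, so truthful bidding is optimal for each purse.

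It remains to consider the contract of $i$. While $i\in W$, the sets $O_j$ stay the same and none contains $i$. Thus no menu changes. Also, every winner takes all its reserved steps. It follows that all winning bids of $i$ give the same $X$, the same quantity $Q=r_i+X\ge Lm$, and the same price $p=p_i$.

At true cost $z$, every winning bid gives utility $Q(p-z)+\varphi_i(p)$. Every losing bid gives at most $\varphi_i(z)$, with equality if the bid is truthful. The slopes of $\varphi_i$ lie in $[-Q,0]$. Hence winning is at least as good when $z\le p$, and losing is at least as good when $z\ge p$. A truthful bid wins only if $z\le p$ and loses only if $z\ge p$. ■

### 4.4 Upper Bound Analysis

**Theorem 4.** *Algorithm 1 has regret $O\big((\tau\Lambda)^{1/3}B^{2/3}+(K\Lambda)^{3/7}B^{4/7}\big)$.*

**Theorem 5.** *Let $\Gamma=e_{(\tau+1)}-e_{(\tau+2)}$. Algorithm 2 has regret $O(B\sqrt{\Lambda/n}+\tau\Lambda n\Gamma)$. In particular, $n$ can be chosen from $B,K,\tau$ to give either of these guarantees:*

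*(a) regret $O\big(\tau^{1/3}(\Lambda B)^{2/3}+\Lambda\sqrt{KB}\big)$;*

*(b) at least $Be_{(\tau+2)}-O(\Lambda\sqrt{KB})$ expected successes.*

We first bound the estimation error.

**Lemma 6.** *With probability at least $1-1/B$, we have $q_j\le b_j^\ell\le q_j+\varepsilon_\ell$ for all $j,\ell$, and hence $\lambda_\ell\ge\lambda^*$ for all $\ell$.*

*Proof.* By Hoeffding's inequality, $|\bar q_j^\ell-q_j|>h_\ell/2$ has probability at most $2/(KB)^2$. There are at most $KB$ pairs $(j,\ell)$. Suppose none of these events occurs. An interval containing $q_j$ still contains it after the smallest shift that places it inside another interval containing $q_j$. By induction, $q_j\in J_j^\ell$. ■

The complementary event contributes at most $1/\kappa$ to regret. We work on the event of Lemma 6 and use (1). Since $\nu\operatorname{cap}(b,\nu)\le b$, a task bought at price $p_i^\ell$ loses at most $\varepsilon_\ell$.

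*Proof of Theorem 4.* The fixed steps and unspent budget contribute $O(Kn_0)$. The trials of workers in $U_0$ contribute $O(\tau n_1)$.

For $j\notin U_0$ we have $\lambda^*\theta_j\le\lambda_0\theta_j\le b_j^0+2\varepsilon_0$, so each trial of $j$ loses at most $3\varepsilon_0$. Each substitute task loses at most $\varepsilon_0$. Each of the at most $B/\kappa$ final tasks loses at most $\varepsilon_1$. Therefore

$$\mathrm{Reg}=O\Big(Kn_0+\tau n_1+Kn_1\sqrt{\Lambda/n_0}+B\sqrt{\Lambda/n_1}\Big)=O\Big(Kn_1^{2/3}\Lambda^{1/3}+\tau n_1+B\sqrt{\Lambda/n_1}\Big).$$

Substituting $n_1$ gives the bound. ■

*Proof of Theorem 5.* The fixed steps contribute $O(KL)$, and at most $\tau(L+1)$ of the budget is unspent. By (2), the purses contribute at most $\sum_\ell\varepsilon_\ell B_\ell/\kappa=O(Kn\varepsilon_L)$.

For $j\notin U$ we have $\nu\ge\lambda^*$. For $j\in U$ we have $\nu\ge e_{(\tau+2)}=\lambda^*-\Gamma$. Thus a task in lot $\ell$ loses at most $(w+1)\varepsilon_\ell$, and a task in a bulk order loses at most $\varepsilon_L$, plus $\Gamma$ in either case if $j\in U$. This extra $\Gamma$ is incurred on at most $(\tau+1)Lm$ tasks. A winner's further tasks at price $p_i$ lose at most $\varepsilon_L$ each.

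Summing with (2), and using $KLn\le B$,

$$\mathrm{Reg}=O(KL+KLn\varepsilon_L+B\varepsilon_L+\tau Ln\Gamma)=O(B\sqrt{\Lambda/n}+\tau\Lambda n\Gamma).$$

The implicit constant does not depend on $C_0$.

For (a), take the largest power of 4 not exceeding $\min\{B/(C_0K\Lambda),(B/\tau)^{2/3}\Lambda^{-1/3}\}$ and use $\Gamma\le1/\kappa$. For (b), take the largest power of 4 not exceeding $B/(C_0K\Lambda)$. For large $C_0$ the second term is then at most $B\Gamma$. ■

### 4.5 Lower Bound Analysis

We use a standard consequence of the divergence decomposition and Pinsker's inequality [14, Chapters 14 and 15]. Fix the bids. Suppose two quality vectors differ only for worker $k$, by at most $\delta$, with both values in $[1/4,3/4]$. Then every event $A$ determined by the run satisfies

$$|\mathbb P(A)-\mathbb P'(A)|\le2\delta\sqrt{\mathbb E x_k}.\tag{5}$$

This also applies to a run truncated at a stopping time. The first bound adapts the usual bandit argument [2] and does not use truthfulness.

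**Theorem 7.** *Let $K\ge20(\tau+2)$. Even with public costs, every mechanism has an instance with at most $Be_{(\tau+2)}-\Omega(\sqrt{KB})$ expected successes.*

*Proof.* Let all costs be 1 and put $\delta=\sqrt{K/B}/216$. Independently, make each worker *good*, with quality $1/2+\delta$, with probability $p=4(\tau+2)/K$. The other workers have quality $1/2$. Note that $p\le\min\{1/5,12\tau/K\}$. By Chebyshev's inequality, at least $\tau+2$ workers are good with probability at least $3/4$.

Let $\mu_j$ be the expectation of $x_j$ given that $j$ is not good. Then $\sum_j\mu_j\le B/(1-p)\le5B/4$. Availability gives $x_j\le2B/\tau$. By (5) and Jensen's inequality, the expected number of tasks given to good workers is at most

$$p\sum_j\Big(\mu_j+\frac{4B\delta}{\tau}\sqrt{\mu_j}\Big)\le\frac B4+54\,\delta B\sqrt{B/K}=\frac B2.$$

The average shortfall from $Be_{(\tau+2)}$ is therefore at least $\delta B/4$. ■

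The next proof turns the winner's payment into an estimator of the runner-up's quality.

**Theorem 8.** *For $\tau=1$, every globally truthful mechanism has worst-case regret $\Omega(B^{2/3}+\sqrt{KB})$.*

*Proof.* Theorem 7 gives the second term for $K\ge60$, and for smaller $K$ it is $O(B^{2/3})$. So it suffices to prove the first term.

Suppose the regret is always at most $R>0$. Give workers $3,\dots,K$ quality 0 and cost 1. Let $q_1=1/2$, and write $(z,y)$ for the costs of workers 1 and 2. Put $u_i=P_i-c_ix_i\ge0$. By [1, 16], for each $s$ the allocation $x_i$ is nonincreasing in $c_i$, and $u_i$ is Lipschitz in $c_i$ with derivative $-x_i$ almost everywhere. By (1),

$$e_1=e_2\ \Longrightarrow\ \mathbb E[u_1+u_2]\le2R.\tag{6}$$

First let $q_2=1/2$. For every $z$ we have $\int_z^1\mathbb Ex_2(z,y)\,dy\le\mathbb Eu_2(z,z)\le2R$. By Fubini's theorem and monotonicity, we can fix $y\ge(1+\kappa)/2$ such that

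$$\int_\kappa^y\mathbb Ex_2(z,y)\,dz\le4R,\qquad\mathbb Ex_2(\kappa,y)\le\frac{4R}{1-\kappa}.\tag{7}$$

Define $V(z)=(B-u_1(z,y))/z$. Budget feasibility gives $V'(z)=(P_1-B)/z^2\le0$ almost everywhere. Thus $V=V(\kappa)$, which is determined by the run at $(\kappa,y)$, is at least $V(z)$ for every $z$. Taking $z=y$ in (6) gives $\mathbb E(B/y-V)^+\le2R/\kappa$.

For $z\le y$, the regret bound gives $\mathbb Ex_1(z,y)\ge B/y-2R-\mathbb Ex_2(z,y)$. Integrating and using (7),

$$\mathbb Eu_1(\kappa,y)\ge(y-\kappa)B/y-6R.$$

Hence $\mathbb EV\le B/y+6R/\kappa$, and so $\mathbb E(V-B/y)^+\le8R/\kappa$.

Now let $q_2=1/2+\delta$, where $\delta=32R/(\kappa B)$. We may assume that $\delta\le1/4$ and $z'=y/(1+2\delta)\ge\kappa$, since otherwise $R=\Omega(B)$. The two workers tie at $(z',y)$. By (6), $\mathbb E'(B/z'-V)^+\le2R/\kappa$, and $B/z'\ge B/y+2\delta B$.

By Markov's inequality, the event $\{V\ge B/y+\delta B\}$ has probability at most $1/4$ in the first case and at least $15/16$ in the second. Now (5) and (7) give $\delta^2R=\Omega(1)$, that is, $R^3=\Omega(B^2)$. ■

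Stepwise truthfulness reveals more, because every price is a threshold. The winner's prices force many tests of each candidate for second place. The prices of those tests in turn force tests of each candidate for third place.

**Theorem 9.** *For $\tau=1$ and sufficiently large $B$, every stepwise truthful mechanism has worst-case regret $\Omega\big(B^{2/3}+K^{3/7}B^{4/7}/\sqrt{\ln B}\big)$.*

Suppose the regret is always at most $R\ge1$. Every run has at least $T=\lfloor B\rfloor$ steps. Let $\bar x_i$ count the tasks of $i$ among these steps.

Suppose $i$ wins step $t\le T$ at price $P^t$. By truthfulness, all bids that win this step receive the same price, and every bid below $P^t$ wins it. By individual rationality, no bid above $P^t$ wins it.

Call $\pi^t=q_i/P^t\le e_i$ the *yield* of the step. As its cost varies, worker $i$ wins the step at every efficiency above $\pi^t$ and loses it at every efficiency below. The loss of the step is $P^t(\lambda^*-\pi^t)$, with $P^t\in[\kappa,1]$. By (1), the expected total loss is at most $R$.

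**Instances.** Put $\Delta_0=(1-\kappa)/4$ and choose $c_2,\dots,c_K\in[1-1/B,1]$.

- In the *base environment*, $q_1=1/2$ and $q_j=c_j/2$ for $j\ge2$.
- *Environment $(k,\delta)$*, for $k\ge2$ and $0<\delta\le\Delta_0$, raises $q_k$ so that $e_k=1/2+\delta$.
- In the *profile* $c(\Delta)$, for $0\le\Delta\le\Delta_0$, worker 1 has cost $1/(1+2\Delta)$ and efficiency $1/2+\Delta$. Put $c^0=c(\Delta_0)$.

For large $B$, every worker can reach efficiency $1/2+\Delta_0$ with a cost of at least $\kappa$.

We choose $c_2,\dots,c_K$ so that at $c^0$, for no $s$, does a worker $j\ge2$ win a step $t\le T$ at price exactly $c_j$. This is possible because that price does not depend on $c_j$. The excluded profiles therefore lie in finitely many graphs of measurable functions, which have measure zero.

**Lemma 10.** *In these instances, a worker whose efficiency is $\eta>0$ below the largest has $\mathbb E\bar x_i\le R/(\kappa\eta)$. In any instance where two workers share the largest efficiency, the workers at least $\eta$ below it receive at most $R/(\kappa\eta)$ expected tasks in total.*

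*Proof.* With a tie at the top, every loss is nonnegative, and a step of yield at most $\lambda^*-\eta$ loses at least $\kappa\eta$. This gives the second claim. For the first, lower the worker's cost until it ties for the top. It keeps all its steps $t\le T$, with the same yields. ■

**Lemma 11.** *Suppose $R/B\le\delta\le\Delta_0/2$ and $\delta^2B\le R$. In environment $(k,\delta)$, at every profile $c(\Delta)$ with $\Delta\ge2\delta$,*

$$\mathbb E[T-\bar x_1]=O\Big(\frac R\delta\Big(1+\ln\frac{\delta B}R\Big)\Big).$$

*Proof.* Let $D(\eta)$ be $\mathbb E[T-\bar x_1]$ at $c(\delta+\eta)$. This function is nonincreasing. Put $H(\eta)=\int_0^\eta D$.

Fix $0<\eta\le\delta$, so that $\lambda^*=1/2+\delta$. Only steps of worker 1 can have negative loss, and such a step gains at most $\pi^t-\lambda^*\le\eta$. If $t\le T$, worker 1 loses this step at $c(\delta+\eta')$ for every $\eta'<\pi^t-\lambda^*$. So the expected gain in the first $T$ steps is at most $H(\eta)$.

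All costs are at least $1/(1+4\delta)$. Hence there are at most $4\delta B+1\le5\delta B$ later steps, and they gain at most $5\delta^2B\le5R$.

Every step of a worker outside $\{1,k\}$ loses at least $\kappa\delta$. Applying Lemma 10 to worker $k$, we obtain

$$D(\eta)\le\min\Big\{B,\frac R{\kappa\eta}\Big\}+\frac{6R+H(\eta)}{\kappa\delta}.$$

Integrating up to $\eta_0=\kappa\delta/2$ gives

$$H(\eta_0)\le\frac R\kappa\Big(1+\ln\frac{\delta B}R\Big)+3R+\frac{H(\eta_0)}2.$$

The lemma follows because $D(\Delta-\delta)\le D(\eta_0)\le H(\eta_0)/\eta_0$. ■

*Proof of Theorem 9.* Suppose the regret is always at most

$$R=\alpha\max\{B^{2/3},\ K^{3/7}B^{4/7}/\sqrt{\ln B}\}.$$

We choose large constants $C_1$ and $C_2$, and then a small constant $\alpha$. Note that $R\le\alpha B$. Let $\mathbb P_0$ denote the base environment.

*Step 1: every candidate for second place is tested often.* Put $\delta_1=C_1R/B$ and $M=(200\delta_1)^{-2}$. Let $Y$ count the steps $t\le T$ that worker 1 wins at $c^0$ with yield at most $1/2+3\delta_1$. This count is determined by the run at $c^0$, and

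$$\bar x_1(c(2\delta_1))\le Y\le\bar x_1(c(4\delta_1)).$$

Fix $j\ge2$. For large $C_1$, Lemma 11 gives $\mathbb E[T-Y]\le T/10$ in environment $(j,\delta_1)$. Lemma 10 gives $\mathbb EY\le T/10$ in environment $(j,5\delta_1)$. So each of the events $\{Y<T/2\}$ and $\{Y\ge T/2\}$ has probability at most $1/5$ in one of these two environments.

Intersect each event with $\{\bar x_j<M\}$. Apply (5) to the run truncated after step $T$ or just before the count of $j$ reaches $M$. Each intersection has $\mathbb P_0$-probability at most $1/5+10\delta_1\sqrt M=1/4$. Therefore

$$\mathbb P_0(A_j)\ge\tfrac12,\qquad\text{where }A_j=\{\bar x_j(c^0)\ge M\}.\tag{8}$$

Lemma 10 now gives $M/2\le R/(\kappa\Delta_0)$, so $R^3=\Omega(B^2)$. For small $\alpha$, this is a contradiction if the first term attains the maximum defining $R$.

We may thus assume that $R=\alpha Br^3/\sqrt{\ln B}$ with $r=(K/B)^{1/7}$, and that $K\ge B^{2/9}\ge3$.

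*Step 2: a slightly better rival stops these tests.* Put

$$\delta_2=\frac{C_2R\ln B}{KM}=O\Big(\frac{\alpha^3r^2}{\sqrt{\ln B}}\Big).$$

Summing (8) over $j$ gives $KM\le4B$, so $\delta_2\ge R/B$. For small $\alpha$ we also have $\delta_2\le\Delta_0/2$ and $\delta_2^2B\le R$.

Let $\mathbb P_k$ denote environment $(k,\delta_2)$. For large $C_2$, Lemma 11 gives

$$\sum_{j\ge2}\mathbb E_k\bar x_j(c^0)\le\frac{(K-2)M}{10}\quad\text{for every }k\ge2.$$

By Markov's inequality and averaging over pairs, some $j\ge2$ satisfies

$$\frac1{K-2}\sum_{k\notin\{1,j\}}\mathbb P_k(A_j)\le\frac1{10}.\tag{9}$$

*Step 3: the prices of worker $j$ detect the rival.* Obtain $c^j$ from $c^0$ by lowering the cost of $j$ until it ties with worker 1 in the base environment. By the choice of costs, $j$ wins a step $t\le T$ at $c^0$ exactly when it wins that step at $c^j$ at a price above $c_j$. So $A_j$ is determined by the run at $c^j$.

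At $c^j$, Lemma 10 gives $\sum_{k\notin\{1,j\}}\mathbb E_0x_k\le R/(\kappa\Delta_0)$. Combining (5), (8), (9) and Jensen's inequality,

$$\frac25\le2\delta_2\sqrt{\frac R{\kappa\Delta_0(K-2)}}=O(\alpha^{7/2}).$$

This is a contradiction for small $\alpha$. ■

### 4.6 Pay-Per-Click Auctions

In the model of [4], advertisers $1,\dots,K$ have fixed values $v_i\in[0,1]$ per click and click rates $q_i$. They bid once, and one ad is shown in each of $T\ge K$ rounds. Put $e_i=q_iv_i$. Following [9], the *revenue regret* is $Te_{(2)}$ minus the expected revenue.

We consider deterministic mechanisms that are truthful for every click realization, *normalized* (a zero bid pays zero) and *pointwise monotone* (raising a bid never loses a round). For non-degenerate rules, the third property follows from the first two [4, Theorem 1.5].

**Theorem 12.** *For $K\ge2$, the minimax revenue regret of such mechanisms is $\tilde\Theta(T^{2/3}+K^{3/7}T^{4/7})$.*

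*Proof.* For the upper bound, run Algorithm 1 for $T$ rounds with $\tau=1$, $T$ in place of $B$, scores $b_j^\ell\hat v_j$, and $\varepsilon_\ell=h_\ell$. Charge each click the critical bid of its round. This is 0 in a fixed step, $(\rho_j-2\varepsilon_0)^+/b_j^0$ in a trial, and $\lambda_\ell/b_i^\ell$ for the leader at level $\ell$.

Inequalities (3) and Lemma 1 still hold. Every round is a threshold offer and the horizon is fixed, so the mechanism is truthful. A click price $p\le1$ has $q_ip\ge b_i^\ell p-\varepsilon_\ell$ on the event of Lemma 6. Hence the losses $e_{(2)}-q_ip$ obey the bounds in the proof of Theorem 4.

For the lower bound, let $P^t$ be the critical bid of the winner of round $t$. By the payment identity [1, 16], each advertiser pays the sum of $P^t$ over its clicks.

The value $P^t$ is determined by the observations before round $t$. To see this, erase all later clicks and compare the winner's total payments with and without a click in round $t$. Their difference is $P^t$, and both are determined by those observations.

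Define the yield by $\pi^t=q_{I_t}P^t$. It has the threshold property used in Section 4.5, and the loss of the round is $e_{(2)}-\pi^t$. Take $\Delta_0=1/20$, $q_1=5/8$, generic values $v_j\in[0.8,0.9]$, and $q_j=1/(2v_j)$ for $j\ge2$. Every advertiser can then reach efficiency $1/2+\Delta_0$ by raising its value, and all click rates used stay in $[1/4,3/4]$.

Lemmas 10 and 11 and the proof of Theorem 9 now apply with $B=T$ and with losses weighted by 1 instead of $P^t$. There are no steps after $T$. Raising an efficiency by $\delta$ changes a click rate by at most $5\delta/4$, which affects only the constants. ■

## 5. CONCLUSION AND FUTURE WORK

Deterministic truthfulness does not require exploration to ignore the bids. Without blocking, the optimal regret is $\tilde\Theta(B^{2/3}+K^{3/7}B^{4/7})$ for stepwise truthfulness and $\tilde\Theta(B^{2/3}+\sqrt{KB})$ for global truthfulness. For any deadline, global truthfulness costs only logarithmic factors once $K^3\ge\tau^2B$ and $K\ge20(\tau+2)$.

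Two questions remain open. (a) Theorems 8 and 9 are proved only for $\tau=1$, and we do not know whether the term $\tau^{1/3}B^{2/3}$ is optimal for longer deadlines. (b) Each mechanism is shown to satisfy one notion of truthfulness, and the optimal rate under both together is not determined here.
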